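\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\C}{\mathbf C}
\newcommand{\Q}{\mathbf Q}
\newcommand{\R}{\mathbf R}
\newcommand{\p}{\partial}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cI}{\mathcal I}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\Frac}{Frac}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Entire solutions of monic algebraic equations with holonomic coefficients are holonomic, with applications to statistics}
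\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that an entire function of one or several variables is holonomic if it satisfies a monic algebraic equation with holonomic coefficients, and in particular if one of its powers is holonomic. In one variable, if the $n$-th power of an entire function has a minimal differential equation of order $m$, then the function has one of order at most $(32n)^m$, and this order is two exactly when $m=n+1$. As an application, for independent and identically distributed random vectors whose moment generating function is finite everywhere, the sum has a holonomic distribution if and only if the summands do. Finiteness near the origin is not sufficient.
\end{abstract}

\noindent
{\it Keywords and phrases:} convolution root, differential Galois group, holonomic function, integral closure, Stokes phenomenon

\section{Introduction}

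Exact distribution theory for a sum of $n$ independent copies of a random variable rests on the $n$-th power of its characteristic function. This power is tractable when the characteristic function is holonomic, that is, a solution of a linear differential equation with rational coefficients. Marumo, Oaku and Takemura \cite{MOT} studied the equation of order $n+1$ for $f^n$ when $f$ has order two. They applied it to sums of random variables and proposed the study of powers of general holonomic functions.

Here we consider the converse question: does a differential equation for $f^n$ force one for $f$? In statistical terms, can a sum have a holonomic distribution when the summands do not? A root of a holonomic function usually has too many branch points or branches to be holonomic. We prove that this is the only obstruction. In particular, an entire function satisfying
\begin{equation}\label{eq:monic}
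f^n+h_1f^{n-1}+\dots+h_n=0
\end{equation}
with holonomic $h_1,\dots,h_n$ is holonomic. Nothing is assumed about the differential equations of the $h_j$.

For exponential sums $\sum c_je^{\lambda_jx}$ the corresponding theorem is due to Ritt \cite{Ritt}. Guo, Sun and Wang \cite{GSW} treated entire $n$-th roots of exponential polynomials $\sum P_j(x)e^{Q_j(x)}$. Algebraic equations with such coefficients are the subject of Problem 4 of \cite{HITW}; see Corollary \ref{cor:exp} below. Fischler and Rivoal \cite[Theorem 1.5]{FR} considered a globally bounded $E$-function in $\Q[[x]]$ whose zeros all have multiplicity $n$. They proved that its $n$-th root is holonomic, provided that the $E$-function has order at most $n+1$. Relations between functions already known to be holonomic are studied in \cite{HS,RS}.

From Ritt we take the idea of expanding an algebraic function in a series of exponentials and working in a wide sector. The new difficulty is that a general differential equation involves exponentials $e^{q(x)}$ of several degrees, and the Stokes phenomenon mixes them as the direction varies. The presence of several degrees matters: the entire quotient $\sin(\pi x^2)/\sin(\pi x)$ is not holonomic. We use integrality to remove the degrees one at a time.

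Section 2 proves the theorem in one and several variables. In one variable it also bounds the order of $f$ in terms of $n$ and the order of $f^n$. This extends to holonomic functions the R\'enyi--Erd\H{o}s conjecture on the number of terms of a power of a polynomial, proved by Schinzel \cite{Sch}; the polynomial case is used in the proof. Section 3 applies the results to sums of random variables, and Section 4 lists some remaining questions.

\section{Main results}

Our main result is Theorem \ref{thm:main}. Theorem \ref{thm:several} is its version in several variables, and Theorems \ref{thm:bound} and \ref{thm:two} concern the order of the equation.

Let $K=\C(x)$ and $\p=d/dx$. A meromorphic germ $g$ is \emph{holonomic} if it is annihilated by a non-zero element of $K[\p]$. The least order of such an element is $\ord g$. Any finite set of holonomic germs lies in the Picard--Vessiot ring $R=K[\Phi,1/\det\Phi]$ of a system
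\begin{equation}\label{eq:system}
Y'=A(x)Y
\end{equation}
over $K$, where $\Phi$ is a fundamental matrix. Let $L=\Frac R$ and let $G$ be the differential Galois group. We use the following facts from Chapter 1 of \cite{PS}. The only differential ideals of $R$ are $0$ and $R$. The linear algebraic group $G$ acts rationally on $R$, and it is the only closed subgroup with fixed field $K$. For $g\in R$, the $\C$-span of $Gg$ is the solution space of the minimal equation of $g$.

We also use two facts from algebra (for the second, see \cite[Chapter V, \S1]{Bou}).
\begin{itemize}
\item[(A1)] In characteristic zero a derivation extends uniquely to an algebraic extension. If a derivation of a field preserves a subfield, then it preserves every intermediate field algebraic over that subfield.
\item[(A2)] Let $D$ be a subring of a field $\Omega$. If a Laurent polynomial in several variables over $\Omega$ is integral over the ring of Laurent polynomials over $D$, then its coefficients are integral over $D$.
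\end{itemize}

\begin{definition}
A germ has \emph{finite determination} if it continues meromorphically along all paths avoiding some finite set $S\subset\C$, and its branches span a finite-dimensional space over $\C$.
\end{definition}

Holonomic functions and meromorphic functions on $\C$ have finite determination.

\begin{example}
The functions $(2+\sin x)^{1/2}$ and $(\log x)^{1/2}$ have holonomic squares but are not holonomic. The first has infinitely many branch points, and the second has infinitely many independent branches.

The entire function $\sin(\pi x^2)/\sin(\pi x)$ satisfies a non-monic equation with holonomic coefficients. Its successive derivatives are rational in the algebraically independent functions $x$, $u=e^{i\pi x}$, $e^{i\pi x^2}$, with poles of increasing order along $u=1$. Hence it is not holonomic.
\end{example}

\subsection{Finite exponential expansions at a singular point}

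We study \eqref{eq:system} at $x=\infty$. A finite point $s$ is treated by taking $1/(x-s)$ as the variable. Let $\cM$ be the field of functions meromorphic for all sufficiently large $|x|$ on the Riemann surface of $\log x$. A choice of branch embeds $R$ in $\cM$. For a subring $D$ of $\cM$, let $\overline D$ denote its integral closure in $\cM$. Directions $\arg x$ are real numbers, not taken modulo $2\pi$.

The system has a formal fundamental matrix
\[
\hat\Phi=\hat\Psi\,x^J\diag(e^{q_1},\dots,e^{q_r}),\qquad
\hat\Psi\in GL_r\bigl(\C((x^{-1/\nu}))\bigr),\quad q_i\in x^{1/\nu}\C[x^{1/\nu}],
\]
with a constant matrix $J$. Let $\Gamma$ be the $\Q$-span of the monomials $cx^\kappa$ occurring in the $q_i$. Their degrees $\kappa$ are called the \emph{levels}. Let $\hat\cA$ be the $\C(x^{1/\nu})$-algebra generated by the entries of $\hat\Psi x^J$ and the inverse of its determinant. It is stable under $\p$.

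For $q\in\Gamma$ write $q\prec_d0$ if $q\ne0$ and its leading term is real and negative on the ray $\arg x=d$. This property is preserved under addition. A direction $d$ is \emph{singular} if $q_i-q_j\prec_d0$ for some $i,j$. The singular directions form a discrete set. The theory of multisummation (\cite{MR}, Chapters 7 and 8 of \cite{PS}) gives the following.
\begin{itemize}
\item[(S1)] For non-singular $d$ there is an injective differential homomorphism $\Sigma_d:\bigoplus_{q\in\Gamma}\hat\cA e^q\to\cM$ which fixes $\C(x^{1/\nu})$ and every $e^q$. It depends only on the interval of non-singular directions containing $d$. For $a\in\hat\cA$, the function $\Sigma_da$ has the asymptotic expansion $a$ in a sector around each direction in the closure of this interval.
\item[(S2)] Put $\Phi_d=\Sigma_d\hat\Phi$. On the two sides $d\pm$ of a singular direction we have $\Phi_{d-}=\Phi_{d+}\mathrm{St}_d$. The $(i,j)$ entries of the constant matrices $\mathrm{St}_d^{\pm1}-1$ vanish unless $q_i-q_j\prec_d0$.
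\item[(S3)] (Ramis' density theorem.) The local Galois group, whose fixed elements are single-valued and meromorphic at $\infty$, is generated as an algebraic group by the formal monodromy, the Stokes matrices and the exponential torus.
\end{itemize}
In a non-singular direction $d$, the exponential torus is the subgroup $T_d\subset G$ of the maps $\Phi_d\mapsto\Phi_d\diag(\chi(q_i))$, where $\chi:\Gamma\to\C^*$ is a homomorphism.

Put $\cA_d=\Sigma_d\hat\cA$. The ring
\[
R^+=\bigoplus_{q\in\Gamma}\cA_de^q=R[x^{1/\nu},\,e^q\ (q\in\Gamma)]
\]
does not depend on $d$. Let $\cI=\overline{R^+}$. Each element of $\cI$ is holomorphic for large $|x|$. Our aim is to show that it is a finite sum of exponentials with coefficients in $\overline{\cA_d}$.

Fix a level $k$ and decompose $\Gamma=\Gamma_{<k}\oplus\Lambda x^k\oplus\Gamma_{>k}$ by the degrees of the monomials, where $\Lambda\subset\C$. Put
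\[
\cB_d=\bigoplus_{q\in\Gamma_{<k}}\cA_de^q,\qquad
\cC_d=\bigoplus_{c\in\Lambda}\cB_de^{cx^k}.
\]
We say that $u$ is of \emph{finite type} at $\theta$ if, for some $\tau$, it is holomorphic with $|u|\le\exp(\tau|x|^k)$ for large $|x|$ in an open sector containing the direction $\theta$. It is \emph{negligible} at $\theta$ if this holds in a fixed sector for every real $\tau$. Both properties pass to derivatives. By (S1), the elements of $\overline{\cC_d}$ are of finite type on the closure of the interval containing $d$.

The \emph{indicator} of $u$ is
\[
H_u(\theta)=\limsup_{r\to\infty}r^{-k}\log|u(re^{i\theta})|.
\]
We recall two consequences of the Phragm\'en--Lindel\"of principle (Chapter I of \cite{Lev}). On an open interval where $u$ is of finite type, either $H_u\equiv-\infty$, or $H_u$ is finite and continuous with
\begin{equation}\label{eq:convex}
H_u''+k^2H_u\ge0
\end{equation}
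in the sense of distributions. Also, if $H_u(\theta)<\tau$, then $|u|\le\exp(\tau|x|^k)$ for large $|x|$ in some sector around $\theta$.

Call $d$ \emph{generic} if $\re(ce^{i\kappa d})\neq0$ for every non-zero monomial $cx^\kappa\in\Gamma$. This excludes only countably many directions. A generic direction orders the group $\Gamma$ totally, by the sign of the real part of the leading term. For generic $d$ and $a=\sum a_ce^{cx^k}\in\cC_d$ with $a_c\in\cB_d$, define
\[
\deg a=\max\{\re(ce^{ikd}):a_c\ne0\}.
\]

\begin{lemma}\label{lem:ind}
Let $d$ be generic and non-singular, let $0\ne a\in\cC_d$, and let $u$ be of finite type at $d$. Then $H_{au}(d)=\deg a+H_u(d)$.
\end{lemma}

\begin{proof}
Write $a=\sum a_qe^q$ with $a_q\in\cA_d$, and let $q$ be the largest exponent that occurs. By (S1), uniformly in a narrow sector around $d$,
\[
a=e^{q}x^\alpha(\log x)^j\bigl(s(\log x)+o(1)\bigr).
\]
Here $\alpha$ is real, and $s(z)=\sum c_le^{it_lz}$ is a non-zero finite sum with real $t_l$. This proves the inequality $\le$.

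The real translates of $s$ form a relatively compact family of entire functions, and all their limits are non-zero. Hence for each small $\delta>0$ there is $\eta>0$ such that every point $\log r+id$ is the center of a circle of radius less than $\delta$ on which $|s|\ge\eta$. Let $\tau>H_{au}(d)$. For large $r$ we have
\[
\log|u|\le(\tau-\deg a+O(\delta))\,r^k
\]
when $\log x$ lies on this circle. By the maximum principle the bound holds at the center. Letting $\delta\to0$ and $\tau\downarrow H_{au}(d)$ gives the other inequality.
\end{proof}

The next proposition is the main step of the paper.

\begin{proposition}\label{prop:local}
For every non-singular direction $d$,
\[
\cI=\bigoplus_{q\in\Gamma}\overline{\cA_d}\,e^q.
\]
\end{proposition}

\begin{proof}
The exponentials of a basis of $\Gamma$ are algebraically independent over $\cA_d$. Thus this sum and the similar sums below are direct. We use descending induction on the level $k$. Assume that
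\begin{equation}\label{eq:hyp}
\cI=\bigoplus_{Q\in\Gamma_{>k}}\overline{\cC_d}\,e^Q
\qquad\text{for every non-singular }d.
\end{equation}
This is trivial at the highest level. It suffices to prove, for every non-singular $d_0$, that each $g\in\overline{\cC_{d_0}}$ lies in $\bigoplus_c\overline{\cB_{d_0}}\,e^{cx^k}$. Indeed $\cB_{d_0}$ is the ring $\cC_{d_0}$ of the next lower level, and it is $\cA_{d_0}$ at the lowest level.

We may assume that $d_0$ is generic. Choose $0<\varepsilon<\pi/(2k)$ so that $[d_0-\varepsilon,d_0+\varepsilon]$ contains no singular direction, and let
\[
U=\Bigl(d_0-\frac{\pi}{2k}-\varepsilon,\ d_0+\frac{\pi}{2k}+\varepsilon\Bigr).
\]
The singular directions cut $U$ into finitely many intervals $U_i$, numbered consecutively with $d_0\in U_0$. Write $\cA_{(i)},\cB_{(i)},\cC_{(i)}$ for the rings belonging to $U_i$. Let $\pi_i:\cI\to\overline{\cC_{(i)}}$ be the projection on the summand $Q=0$ of \eqref{eq:hyp}.

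\medskip\noindent
\emph{Step 1: crossing the singular directions.}
For $a\in\overline{\cC_{(0)}}$ define $a_0=a$ and
\[
a_{i+1}=\pi_{i+1}a_i\quad(i\ge0),\qquad a_{i-1}=\pi_{i-1}a_i\quad(i\le0).
\]
We claim the following.
\begin{itemize}
\item[(a)] $a_{i+1}-a_i$ is negligible at the common endpoint of $U_i$ and $U_{i+1}$.
\item[(b)] If $a\in\cB_{(0)}$, then $H_{a_i}\le0$ on the closure of $U_i$.
\end{itemize}
By symmetry we take $i\ge0$. Let $d$ be the common endpoint. By (S2),
\begin{equation}\label{eq:stokes}
\cA_{(i)}\subset\cA_{(i+1)}+\sum_{q\prec_d0}\cA_{(i+1)}e^q.
\end{equation}

Take a monic equation for $a_i$ over $\cC_{(i)}$, of degree $N$. Decompose $a_i$ and the coefficients of this equation by \eqref{eq:hyp} for $U_{i+1}$. By \eqref{eq:stokes}, the coefficients involve only $Q=0$ and finitely many $Q\prec_d0$. These exponents are $\le0$ in the order given by any generic $\theta$ near $d$. If the largest exponent $Q$ in $a_i$ were positive in this order, then the term of exponent $NQ$ in $a_i^N$ could not cancel.

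So the leading term $cx^\kappa$ of every non-zero $Q$ in $a_i$ satisfies $\re(ce^{i\kappa\theta})<0$ for all generic $\theta$ near $d$. This function of $\theta$ changes sign at its zeros, hence it is negative at $d$ too. Since $\kappa>k$ and the coefficient of $e^Q$ is of finite type at $d$, claim (a) follows.

For (b), note that $\pi_{i+1}$ deletes the terms of \eqref{eq:stokes} in which $q$ has degree greater than $k$. In the remaining terms the coefficient of $x^k$ in $q$ is a non-negative multiple of $-e^{-\sqrt{-1}\,kd}$. By induction, $a_i$ is a sum of elements of $\cB_{(i)}e^{cx^k}$, where $c$ is a non-negative combination of these numbers for the singular directions $d$ already crossed. For $\theta$ in the closure of $U_i$, each such $d$ satisfies $|\theta-d|\le\pi/(2k)$. Thus $|e^{cx^k}|\le1$ on the ray $\theta$. The elements of $\cB_{(i)}$ are bounded there by $\exp(o(|x|^k))$, which proves (b).

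\medskip\noindent
\emph{Step 2: an operator which makes $g$ small in one direction.}
By compactness there is $\tau>0$ such that, for every $i$, we have $|g_i|\le\exp(\tau|x|^k)$ for large $|x|$ in a sector containing the closure of $U_i$. Fix
\begin{equation}\label{eq:M}
M>\tau/\sin(k\varepsilon/2).
\end{equation}

Write $\cB=\cB_{(0)}$, $\cC=\cC_{(0)}$, $F=\Frac\cB$, and let $F^a$ be an algebraic closure of $F$. Give the symbol $e^{cx^k}$ the degree $\re(ce^{ikd_0})$. Let $\cN$ be the field of formal series
\[
\sum_{c\in\Lambda}\gamma_ce^{cx^k},\qquad\gamma_c\in F^a,
\]
having only finitely many terms of degree above any given real number. This valued field is complete, its value group is divisible, and its residue field is algebraically closed of characteristic zero. Hence $\cN$ is algebraically closed. With the termwise derivation it is a differential extension of $\Frac\cC$.

Let $\gamma^{(1)},\dots,\gamma^{(N)}\in\cN$ be the conjugates of $g$ over $\Frac\cC$. By (A1), each embedding $g\mapsto\gamma^{(l)}$ commutes with $\p$. A term $\gamma_ce^{cx^k}$ lies in $F(\gamma_c)e^{cx^k}$, a finite-dimensional $F$-space stable under $\p$, so it is annihilated by a non-zero element of $F[\p]$. Taking a common left multiple and clearing denominators, we obtain
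\[
0\neq P=\sum_jb_j\p^j\in\cB[\p]
\]
which annihilates every term of degree greater than $-M$ in every $\gamma^{(l)}$.

Put $u=Pg$. Its conjugates $P\gamma^{(l)}$ have degree at most $-M$. Their symmetric functions give an equation
\[
c_0u^N+c_1u^{N-1}+\dots+c_N=0,\qquad c_j\in\cC,\quad c_0\ne0,\quad\deg c_j\le\deg c_0-jM.
\]
The function $c_0u$ satisfies a monic equation with coefficients $c_jc_0^{j-1}$, whose indicators at $d_0$ are at most $j(\deg c_0-M)$. Hence $H_{c_0u}(d_0)\le\deg c_0-M$, and Lemma \ref{lem:ind} gives
\begin{equation}\label{eq:small}
H_u(d_0)\le-M.
\end{equation}

\medskip\noindent
\emph{Step 3: the operator annihilates $g$.}
Apply Step 1 to $g$ and to the $b_j$, and put $v_i=\sum_j(b_j)_i\,\p^jg_i$. Then $v_0=u$. By (a), the indicators of $v_i$ and $v_{i+1}$ agree near the common endpoint of their intervals. They therefore define one function $H$ on $U$, which is locally an indicator. By (b) and Cauchy's estimates, $H\le\tau$ on $U$.

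Suppose that $H\not\equiv-\infty$. Then $H$ is finite and satisfies \eqref{eq:convex} throughout $U$. Put $\theta_\pm=d_0\pm\pi/(2k)$. Compare $H$ with the solution of $y''+k^2y=0$ having the same values at $d_0$ and $\theta_\pm\pm\varepsilon/2$. These two points are less than $\pi/k$ apart, so \eqref{eq:M} and \eqref{eq:small} give
\[
H(\theta_\pm)\cos(k\varepsilon/2)\le-M\sin(k\varepsilon/2)+\tau<0.
\]
But integrating \eqref{eq:convex} against $\cos k(\theta-d_0)$ over $[\theta_-,\theta_+]$ gives $H(\theta_-)+H(\theta_+)\ge0$. This contradiction shows that $H_u(d_0)=-\infty$.

If $u\ne0$, then $u$ satisfies an algebraic equation over $\cC$ with non-zero constant term. That term would have indicator $-\infty$ at $d_0$, contrary to Lemma \ref{lem:ind}. Hence $Pg=0$.

\medskip\noindent
\emph{Step 4: the series terminates.}
Identify $g$ with $\gamma^{(1)}=\sum\gamma_ce^{cx^k}$. Since $P$ acts termwise, it annihilates every term.

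The constants of $\cN$ lie in $F^a$. Indeed, if a non-zero term $\gamma e^{cx^k}$ with $c\ne0$ had derivative zero, taking the norm of $\gamma$ would show that a power of $e^{cx^k}$ lies in $F$. The terms of $g$ are therefore linearly independent over the constants, and their number is at most the order of $P$.

For a $\Q$-linear map $\lambda:\Lambda\to\Q$, multiplying the term of index $c$ by $\lambda(c)$ defines a derivation of $\cN$. It preserves $\Frac\cC$, and by (A1) it preserves $(\Frac\cC)(g)$. A polynomial in such derivations isolates any given term of $g$. Hence $\gamma_c\in(\Frac\cC)(g)\subset\cM$. Finally $\gamma_c$ is integral over $\cB$ by (A2). This completes the induction.
\end{proof}

\subsection{Holonomicity of solutions of monic equations}

Two lemmas connect the local expansions with a global differential equation. Let $S\subset\C$ be a finite set containing the poles of $A(x)$.

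\begin{lemma}\label{lem:dense}
Let $G_1$ be a closed subgroup of $G$. Suppose that it contains the monodromy group and, at each point of $S\cup\{\infty\}$, the tori $T_d$ for all non-singular $d$. Then $G_1=G$.
\end{lemma}

\begin{proof}
Let $d$ be singular, and use the basis $\Phi_{d+}$. For $t=\diag(\chi(q_i))$, the group $G_1$ contains $t\in T_{d+}$ and $\mathrm{St}_d\,t\,\mathrm{St}_d^{-1}\in T_{d-}$. Take $\chi(q)=\exp\re q(re^{id})$ and let $r\to\infty$. By (S2), $t\,\mathrm{St}_d^{-1}t^{-1}\to1$. Hence
\[
\mathrm{St}_d=\lim\mathrm{St}_d\,t\,\mathrm{St}_d^{-1}t^{-1}\in G_1.
\]
The local monodromy is a product of the formal monodromy and Stokes matrices, so $G_1$ contains the formal monodromy too. By (S3) it contains all the local Galois groups. An element of $L$ fixed by $G_1$ is thus meromorphic on the Riemann sphere, and it belongs to $K$.
\end{proof}

\begin{lemma}\label{lem:rees}
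Let $R'$ be the integral closure of $R$ in a finite extension $E$ of $L$. If $\p R'\subset R'$, then every element of $R'$ is holonomic.
\end{lemma}

\begin{proof}
Let $V$ be the $K$-span of $1$, $1/\det\Phi$ and the entries of $\Phi$. Take a new variable $t$ with $\p t=0$. The graded ring $\cR=K[Vt]$ is stable under $\p$. Let $\cR_L$ and $\cR_E$ be its integral closures in $L(t)$ and $E(t)$. Then $\cR_E=\bigoplus_{N\ge0}W_Nt^N$ is a finite graded $\cR$-module, so each $W_N$ is finite-dimensional over $K$. Since $\cR_E[1/t]=R'[t,1/t]$, the union of the $W_N$ is $R'$. It suffices to prove $\p\cR_E\subset\cR_E$.

The normal ring $\cR_E$ is the intersection of $R'[t,1/t]$ and its localizations $O$ at the primes of height one containing $t$. For such an $O$, the ring $O_0=O\cap L(t)$ is a localization of $\cR_L$ at a prime of height one. By Seidenberg's theorem \cite{Sei}, a derivation of a Noetherian domain containing $\Q$ preserves its normalization. Thus $\p O_0\subset O_0$.

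Write $t=u\varpi^e$ with a unit $u$, a uniformizer $\varpi$ of $O_0$, and $e\ge1$. Then $\p\varpi/\varpi=-\p u/(eu)\in O_0$. The residue characteristic is zero, so the completion of $O$ is obtained from that of $O_0$ in two stages. The first is an unramified extension, which is stable under $\p$. The second adjoins a root $\varpi_1$ of a unit times $\varpi$, and $\p\varpi_1/\varpi_1$ has no pole. Hence $\p O\subset O$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $f$ satisfy \eqref{eq:monic} near some point of $\C$, with holonomic germs $h_1,\dots,h_n$. Then $f$ is holonomic if and only if it has finite determination. In particular, $f$ is holonomic if it is entire or meromorphic on $\C$.
\end{theorem}

\begin{proof}
Only sufficiency needs proof. Choose $R$ containing the $h_j$, and enlarge $S$ so that $f$ continues along all paths avoiding $S$. All branches of $f$ are integral over $R$. They generate a finite extension $E$ of $L$, which consists of meromorphic functions on the universal cover of $\C\setminus S$. Let $R'$ be the integral closure of $R$ in $E$, and put
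\[
I=\{a\in R:\ a\,\p g\in R'\text{ for all }g\in R'\}.
\]
Since $R'$ is a finite $R$-module, $I$ is a non-zero ideal of $R$. Its stabilizer $G_1\subset G$ is closed, and it contains every element of $G$ which extends to a differential automorphism of $E$. In particular it contains the monodromy group.

Fix a point of $S\cup\{\infty\}$, a branch $E\subset\cM$ there, and a non-singular $d$. By Proposition \ref{prop:local}, each $g\in R'$ is a finite sum $\sum g_qe^q$ with $g_q\in\overline{\cA_d}$. For a $\Q$-linear map $\lambda:\Gamma\to\Q$, the derivation $\sum g_qe^q\mapsto\sum\lambda(q)g_qe^q$ of $\cI$ preserves $R$, because the entries of $\Phi_d$ and $1/\det\Phi_d$ are homogeneous. By (A1) it preserves $E$. Hence all the terms $g_qe^q$ lie in $E$.

For $\chi:\Gamma\to\C^*$, the automorphism $\sum g_qe^q\mapsto\sum\chi(q)g_qe^q$ of $\cI$ therefore maps $R'$ into $E$. It preserves $R$, and hence $R'$. It induces an automorphism of $E$, which commutes with $\p$ by (A1). Thus $T_d\subset G_1$, and Lemma \ref{lem:dense} gives $G_1=G$.

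Now take $0\ne a\in I$ and a $\C$-basis of the span of $Ga$. Its Wronskian $w$ is non-zero, and $w\in I$ by expansion along the first row. The group $G$ multiplies $w$ by constants, so $w'/w\in K$. Then $wR$ is a non-zero differential ideal, and $I=R$. This means that $\p R'\subset R'$, and Lemma \ref{lem:rees} applies to $f\in R'$.
\end{proof}

\begin{corollary}
A meromorphic function on $\C$ which is algebraic over a field generated by holonomic germs is a quotient of two holonomic germs.
\end{corollary}

\begin{proof}
Clear denominators in the equation for $f$, and let $h_0\neq0$ be the leading coefficient. Then $h_0f$ has finite determination and satisfies a monic equation.
\end{proof}

\begin{corollary}\label{cor:exp}
Let $f$ be entire and satisfy \eqref{eq:monic}, where each $h_j$ is a finite sum $\sum P_le^{Q_l}$ with $P_l,Q_l\in\C[x]$. Then $f$ is a sum of the same form.
\end{corollary}

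\begin{proof}
Apply Proposition \ref{prop:local} to the diagonal system with solutions $e^{Q_l}$, for which $\cA_d=K$. We get $f=\sum f_qe^q$ with polynomials $q$ and algebraic functions $f_q$. This expression is unique, so analytic continuation shows that the $f_q$ are rational. By (A2) they are integral over $\C[x]$, hence polynomials.
\end{proof}

\subsection{Functions of several variables}

A function of $x=(x_1,\dots,x_p)$ is holonomic if its partial derivatives of all orders span a finite-dimensional space over $\C(x_1,\dots,x_p)$. This property can be tested on lines.

\begin{lemma}\label{lem:lines}
Let $f$ be holomorphic in a ball $U\subset\C^p$. If $s\mapsto f(x+sv)$ is holonomic for all $x\in U$ and $v\in\C^p$, then $f$ is holonomic.
\end{lemma}

\begin{proof}
Let $\Omega$ be the field of rational functions in $v$ with coefficients meromorphic in $U$, equipped with the derivation $\delta=\sum v_i\,\p/\p x_i$. If $\varphi\in\Omega$ and $\delta\varphi=0$, then
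\[
\varphi(x,y-x)=\varphi(y,y-x)\qquad(x,y\in U).
\]
The left side is rational in $y$ and the right side is rational in $x$. A separately rational analytic function is rational (Chapter IX of \cite{BM}). Hence the constants of $\Omega$ lie in $\C(x,v)$.

Let $w_N(x,v)$ be the Wronskian, with respect to $\delta$, of the functions $x_1^i\delta^jf$ for $0\le i,j\le N$. By assumption, every $(x,v)$ with $v_1\ne0$ is a zero of some $w_N$. By Baire's theorem, one $w_N$ vanishes identically. The corresponding functions are then linearly dependent over the constants of $\Omega$. Since $x_1$ is transcendental over these constants, we obtain a non-trivial relation $\sum_ja_j(x,v)\delta^jf=0$ with polynomial coefficients.

Specialize $v$ to $p$ linearly independent vectors for which the relation stays non-trivial. After a linear change of coordinates, $f$ satisfies a linear ordinary differential equation over $\C(x)$ in each variable. Hence $f$ is holonomic.
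\end{proof}

\begin{theorem}\label{thm:several}
Let $f$ be entire on $\C^p$ and satisfy \eqref{eq:monic} on a non-empty open set, with holonomic $h_1,\dots,h_n$. Then $f$ is holonomic.
\end{theorem}

\begin{proof}
A basis of the derivatives of each $h_j$ satisfies a first-order system with rational coefficients. Choose a ball $U$ in the open set which avoids the poles of these systems. The $h_j$ are holonomic on every line meeting $U$, and so is $f$ by Theorem \ref{thm:main}. Now apply Lemma \ref{lem:lines}.
\end{proof}

\subsection{Order of the differential equation of the root}

We return to one variable. For a polynomial $g$, the order of $g(e^x)$ is the number of terms of $g$. Bounds for the order thus contain bounds for sparse polynomials, and we use two of these.
\begin{itemize}
\item[(P1)] (Schinzel and Zannier \cite{SZ}.) If $g\in\C[z]$ has $\ell\ge2$ terms and $g^n$ has $m$ terms, then $\ell\le1+(4n)^{m-2}$.
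\item[(P2)] (Fuchs, Mantova and Zannier \cite[Theorem 1.1]{FMZ}.) Suppose that $y=g(z)\in\C[z]$ is a root of a polynomial in $\C[z,y]$ which is monic of degree $n$ in $y$ and has at most $m$ terms. Then the number of terms of $g$ is bounded in terms of $m$ and $n$.
\end{itemize}

Let $G^\circ$ be the identity component of $G$. A single-valued algebraic function is rational, so the monodromy group maps onto $G/G^\circ$. Hence, if $g\in R$ is meromorphic on $\C$, then $Gg=G^\circ g$, and $\ord g$ is the dimension of the span of $G^\circ g$.

\begin{theorem}\label{thm:bound}
Let $f,h_1,\dots,h_n$ be meromorphic on $\C$ and satisfy \eqref{eq:monic}. If the $h_j$ are holonomic with $\sum_j\ord h_j=m$, then $\ord f$ is bounded in terms of $m$ and $n$ only. If $f$ is meromorphic on $\C$ and $f^n$ is holonomic of order $m$, then
\[
\ord f\le(32n)^m.
\]
\end{theorem}

\begin{proof}
We may assume $f\neq0$. By Theorem \ref{thm:main} we can choose $R$ containing $f$ and the $h_j$. Let $W$ be the span of $G^\circ f$, and let $T$ be a maximal torus of $G^\circ$. Let $\ell$ be the number of non-zero weight components of $f$ under $T$. We first prove
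\begin{equation}\label{eq:pbw}
\dim W\le8^m\ell.
\end{equation}

The Lie algebra of $G^\circ$ acts on $R$ by derivations. Write it as $\mathfrak g=\mathfrak n^-\oplus\mathfrak n^+\oplus\mathfrak t$, where $\mathfrak t$ is the Lie algebra of $T$ and $\mathfrak n^\pm$ are Lie algebras of unipotent subgroups, with the unipotent radical included in $\mathfrak n^+$. For $\xi\in\mathfrak n^\pm$, the map $\exp(z\xi):R\to R[z]$ is a ring homomorphism. For $\sigma\in G^\circ$, it sends $\sigma h_j$ to a polynomial of degree less than $m$. By \eqref{eq:monic}, the same is true of $\sigma f$. Hence $\xi^mW=0$. By polarization, every symmetrized product of at least $m$ elements of $\mathfrak n^+$ vanishes on $W$, and likewise for $\mathfrak n^-$.

A derivation annihilating all the $h_j$ annihilates $f$. So $\mathfrak s=\{\xi\in\mathfrak g:\xi f=0\}$ has codimension at most $m$. Choose subspaces $\mathfrak m^\pm\subset\mathfrak n^\pm$ and $\mathfrak t_1\subset\mathfrak t$ with
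\[
\mathfrak g=\mathfrak m^-\oplus\mathfrak m^+\oplus\mathfrak t_1\oplus\mathfrak s,
\]
and put $r_\pm=\dim\mathfrak m^\pm$. By the Poincar\'e--Birkhoff--Witt theorem, $W$ is spanned by the elements $X^-X^+f_\omega$. Here $f_\omega$ is a weight component of $f$, and $X^\pm$ is a symmetrized monomial of degree less than $m$ in a basis of $\mathfrak m^\pm$. Therefore
\[
\dim W\le\binom{r_-+m-1}{r_-}\binom{r_++m-1}{r_+}\ell\le2^{r_-+r_++2m}\ell,
\]
which proves \eqref{eq:pbw}.

Now choose a one-parameter subgroup $\C^*\to T$ separating the weights of $f$, and apply it to \eqref{eq:monic}. Then $f$ becomes a Laurent polynomial in the parameter $z$ with $\ell$ terms. The $h_j$ become Laurent polynomials with at most $m$ terms in total. Evaluate their coefficients at a point $x$ where all are finite and non-zero, and clear negative powers of $z$, keeping the equation monic. By (P2), $\ell$ is bounded in terms of $m$ and $n$. In the case of a power, (P1) gives $\ell\le(4n)^m$.
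\end{proof}

For the smallest orders there is an exact answer. The first assertion below follows from Theorem \ref{thm:main} and the theorem of Harris and Sibuya \cite{HS}; our argument gives it along the way. The second is the converse of the order statement in Section 2.1 of \cite{MOT}.

\begin{theorem}\label{thm:two}
Let $f\ne0$ be meromorphic on $\C$, with $f^n$ holonomic. Then $\ord f^n\le n$ if and only if $\ord f=1$, and $\ord f^n=n+1$ if and only if $\ord f=2$.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:main}, $f$ is holonomic. If $\ord f=1$ then $\ord f^n=1$, and if $\ord f=2$ then $\ord f^n\le n+1$. It remains to assume $\ord f\ge2$ and to show that $m=\ord f^n\ge n+1$, with equality only if $\ord f=2$.

Let $W$ and $V$ be the spans of $G^\circ f$ and $G^\circ f^n$. Work in a disc on which the minimal equations of $f$ and $f^n$ are non-singular. The orbit $Z$ of $[f]$ in the projective space of $W$ is smooth and irreducible, and $\dim Z\ge1$. Let $\bar Z$ be its Zariski closure, and let $\Pi_x$ be the hyperplane $\{[g]:g(x)=0\}$.

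A fixed $[g]$ lies in $\Pi_x$ for only countably many $x$. Hence, outside a countable set of $x$, the hyperplane contains neither $\bar Z$ nor any component of $\bar Z\setminus Z$. For such $x$, the set $Z\cap\Pi_x$ is non-empty of dimension $\dim Z-1$. If $[g]$ belongs to it, then $g^n$ is a non-zero element of $V$ vanishing to order at least $n$ at $x$. Thus $m\ge n+1$.

Suppose that $m=n+1$. The elements of $V$ vanishing to order at least $n$ at $x$ form a line, and the non-zero ones vanish to order exactly $n$. So $[g]$ is unique and its zero at $x$ is simple. It follows that $Z$ is a curve and that $\bar Z\cap\Pi_x$ is a single point, lying in $Z$. As an orbit of a connected linear algebraic group, this curve is rational. Write its normalization as
\[
z\mapsto[g_z],\qquad g_z=y_0+y_1z+\dots+y_ez^e,
\]
with $y_j\in W$, $y_e\ne0$ and $g_z\ne0$ for all $z$. Outside a countable set of $x$, the polynomial $z\mapsto g_z(x)$ has only one root. Therefore $g_z(x)=y_e(x)(z-\zeta(x))^e$ identically, where $\zeta=-y_{e-1}/(ey_e)$. For a general $x_0$, the function $g_{\zeta(x_0)}$ vanishes to order at least $e$ at $x_0$. Hence $e=1$ and $\dim W=2$.
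\end{proof}

\section{Applications to statistics}

\subsection{Sums with a holonomic distribution}

We call a probability distribution on $\R^p$ \emph{holonomic} if, as a Schwartz distribution, it generates a holonomic module over the ring of differential operators with polynomial coefficients. For $p=1$ this means that, outside a finite set, it has a density satisfying a non-trivial linear differential equation with rational coefficients.

The Fourier transform preserves holonomic modules. An entire function generates a holonomic module exactly when it is holonomic in the sense of Section 2 (Section 1.4 of \cite{SST}). Thus a distribution with an entire characteristic function $\phi$ is holonomic if and only if $\phi$ is.

\begin{proposition}\label{prop:sum}
Let $X_1,X_2,\dots$ be independent and identically distributed in $\R^p$, with $E\,e^{\langle t,X_1\rangle}<\infty$ for all $t\in\R^p$. Let $N$ be a positive integer, or more generally a bounded positive integer-valued random variable independent of the $X_i$. Then $X_1+\dots+X_N$ has a holonomic distribution if and only if $X_1$ does.
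\end{proposition}

\begin{proof}
The characteristic function $\phi$ of $X_1$ is entire. That of the sum is $h=\sum_{j=1}^n\Pr(N=j)\phi^j$, where $n$ is the largest value with $\Pr(N=n)>0$. If $\phi$ is holonomic, so is $h$. Conversely, division by $\Pr(N=n)$ gives a monic equation for $\phi$, and Theorem \ref{thm:several} applies.
\end{proof}

\begin{proposition}\label{prop:order}
In Proposition \ref{prop:sum} let $p=1$ and $N=n$. Suppose that the characteristic function of the sum is holonomic of order $m$. Then $m\le n$ if and only if $X_1$ is constant or its density is a polynomial times a normal density. Also, $m=n+1$ if and only if $\ord\phi=2$. In all cases $\ord\phi\le(32m)^m$.
\end{proposition}

\begin{proof}
An entire function has $\ord\phi=1$ exactly when $\phi=Pe^Q$ with polynomials $P\neq0$ and $Q$. By Marcinkiewicz's theorem (Chapter 7 of \cite{Luk}), a characteristic function of this form has $\deg Q\le2$. Fourier inversion gives the stated distributions. The assertions now follow from Theorem \ref{thm:two} and, when $n<m$, from Theorem \ref{thm:bound}.
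\end{proof}

\subsection{Beta, truncated normal and mixed exponential variables}

\begin{example}
The characteristic function $\phi(t)={}_1F_1(a,a+b;it)$ of a beta variable satisfies a second-order equation. By Proposition \ref{prop:order}, the equation of order $n+1$ for $\phi^n$ used in \cite{MOT} is minimal for all $a,b>0$ and all $n$.
\end{example}

\begin{example}
For a standard normal variable truncated to $[a,b]$, the function $\phi'+t\phi$ is a linear combination of $e^{iat}$ and $e^{ibt}$. The resulting third-order equation has the exponential parts $e^{iat}$, $e^{ibt}$ and $e^{-t^2/2}$. So several levels occur in Section 2.1 even for a familiar distribution with compact support.
\end{example}

The last example shows that exponential moments near the origin do not suffice in Proposition \ref{prop:sum}.

\begin{example}
The holonomic density
\[
\frac{e^{-x}-e^{-2x}}{x\log2}=\frac1{\log2}\int_1^2e^{-\lambda x}\,d\lambda\qquad(x>0)
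\]
is a mixture of exponential densities, and such mixtures are infinitely divisible \cite{Ste}. For each $n\ge2$ it is therefore the density of a sum of $n$ independent variables with characteristic function
\[
\phi(t)=\Bigl(\frac{w(t)}{\log2}\Bigr)^{1/n},\qquad w(t)=\log\frac{2-it}{1-it}.
\]
Their moment generating function is finite on $(-\infty,1)$. The branches of $\phi$ include non-zero multiples of $(w+2\pi ij)^{1/n}$ for all integers $j$, and these are linearly independent. Hence the distribution of the summands is not holonomic.
\end{example}

\section{Some discussions}

Among entire functions, holonomicity is preserved by extracting roots as well as by taking powers, and in one variable the two orders control each other. We do not claim that the bound $(32n)^m$ is close to optimal. By \eqref{eq:pbw}, any improvement for powers of sparse polynomials carries over to holonomic functions at the cost of a factor $8^m$. We have not bounded the degrees of the coefficients in the equation for the root. Such a bound would control the order of the equation for the density of a summand.

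Our results also leave open the arithmetic of the Taylor coefficients of the root. For a general $E$-function, a bound on their denominators is needed to conclude that an entire root is again an $E$-function; see Section 3.2 of \cite{FR}.

\end{document}
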